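\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ATT}{\mathrm{ATT}}

\begin{document}

\title{Group-Heterogeneous Changes-in-Changes with Finite Groups:\\ Non-Identification and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{chenfeng} identify counterfactuals in a changes-in-changes (CIC) model with individual and group unobservables, taking the outcome distribution within each group as known. We determine what can be learned when $n$ new individuals per period are drawn from each of $G$ treated and $G$ control groups. We assume a bounded outcome with the same range in all groups, overlap, and primitives with $s$ bounded derivatives. Suppose the treated and control pools share the distribution of one of the two unobservables. Then for every $n$ there are observationally equivalent models whose average treatment effects on the treated (ATT) have opposite signs. The minimax rate for the ATT is $G^{-1/2}+\delta^{2s-1}$, where $\delta=\{n\min(n,\log G)\}^{-1/2}$, so root-$G$ estimation is possible exactly when $n\gtrsim G^{1/(2s-1)}/\log G$. Under Chen and Feng's single index restriction, one individual per group suffices for the ATT. Their counterfactual quantile, at a point of positive density, has minimax rate $G^{-1/2}+\delta^{s}$ in all three cases.

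\medskip
\noindent\textbf{Keywords:} Changes-in-changes, group heterogeneity, partial identification, minimax lower bounds.\\
\noindent\textbf{JEL Codes:} C14, C21, C23
\end{abstract}

\section{Introduction}

The changes-in-changes (CIC) method of \cite{athey} needs only the pooled outcome distributions of the treated and the controls. \cite{chenfeng} add a group level unobservable, such as teacher quality, to the individual one, such as ability. They identify the counterfactual in three cases: (i) the treated and control pools share the distribution of the individual unobservable, (ii) they share the distribution of the group unobservable, or (iii) the two unobservables enter through a single index. Each argument starts from the quantiles within a group, and their estimator is consistent when both the number of groups $G$ and the group size $n$ diverge. A data set may contain thousands of classrooms, however, and still have only twenty students in each. It is therefore natural to ask whether large groups are needed by the model or only by the estimator.

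In this paper, we show that the model needs them, and we find how large they must be. We work with bounded outcomes that have a common range, under overlap, and with primitives that have $s$ bounded derivatives. In cases (i) and (ii), no finite $n$ identifies the average treatment effect on the treated (ATT) throughout the model. This remains so if the pre-treatment production function and the distributions of all unobservables are known. We then obtain the minimax risk, up to constants, for every pair $(n,G)$. In these two cases the ATT can be estimated at rate $G^{-1/2}$ if and only if $n\gtrsim G^{1/(2s-1)}/\log G$. In case (iii), $n=1$ is enough. The counterfactual quantile studied by Chen and Feng requires $n\gtrsim G^{1/s}/\log G$ in all three cases.

Our lower bounds come from one construction. We add a small periodic ripple to the post-treatment production function, and choose the distribution of the group unobservable so that the controls carry little or no information about its phase. The treated are distributed in a way that makes the phase matter. The tool that hides the phase is borrowed from the theory of dithered quantization \citep{gray}. Our upper bounds reduce cases (i) and (ii) to ordinary CIC applied to three binomial mixing distributions. They build on work on a single such mixture \citep{tian,vinayak,leekennedy}, which we discuss in Section \ref{sec.comp}.

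We state the identification results first, then the rates, and then the estimators that attain them. Proofs are in the Appendix.

\subsection{The Model}

There are two periods, $t=0,1$, and two pools, $k=I,N$, each containing $G\geq 3$ groups. Groups in pool $I$ are treated in period 1, and those in pool $N$ are never treated. In each period we observe $n\geq1$ individuals from each group. The untreated outcome of individual $i$ in group $g$ is
\begin{equation}\label{eq.model}
Y^N_{igt}=h(U_{igt},V_{gt},t).
\end{equation}
We observe $Y_{igt}=Y^N_{igt}$, except in pool $I$ and period 1, where we observe the treated outcome $Y^I_{ig1}$. In pool $k$ and in both periods, $U_{igt}$ and $V_{gt}$ have cumulative distribution functions (CDFs) $F_{U_k}$ and $F_{V_k}$, and quantile functions $Q_{U_k}$ and $Q_{V_k}$. The $x$-th quantile of the untreated outcome within group $g$ is $Y_{gt}(x)=h(Q_{U_k}(x),V_{gt},t)$.

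Fix $\tau_U,\tau_V\in(0,1)$. The parameters of interest are
\begin{equation*}
\theta_Q=h\big(Q_{U_I}(\tau_U),Q_{V_I}(\tau_V),1\big),\qquad \ATT=\E Y^I_{ig1}-\theta_M,\qquad \theta_M=\E Y^N_{ig1},
\end{equation*}
where the expectations refer to pool $I$. Chen and Feng denote $\theta_Q$ by $Y^N_{I1}(\tau_U,\tau_V)$. Its integral over $(\tau_U,\tau_V)$ is $\theta_M$.

\section{Identification with Finite Groups}

Fix an integer $s\geq 1$ and a constant $L$. For an $s$ times continuously differentiable function $f$, let $\|f\|_s$ be the largest supremum norm of its partial derivatives of orders $0,\ldots,s$.

\begin{assum}\label{a.sample}
Groups are independent, and identically distributed within each pool. The $U_{igt}$ are independent across $i$ and $t$ and independent of $(V_{g0},V_{g1})$. The $Y^I_{ig1}$ lie in $[0,1]$ and have a common mean.
\end{assum}

\begin{assum}\label{a.h}
For $t=0,1$, the function $h(\cdot,\cdot,t)$ on $[0,1]^2$ satisfies $\|h(\cdot,\cdot,t)\|_s\leq L$ and
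\[
h(0,v,t)=0,\qquad h(1,v,t)=1,\qquad \partial_uh\geq 1/L,\qquad \partial_vh\geq u(1-u)/L.
\]
\end{assum}

\begin{assum}\label{a.dist}
$F_{U_N}$ is uniform on $(0,1)$. $F_{V_N}$ is supported in $[0,1]$, and $\|F_{V_N}\|_s\leq L$ as a function on $\mathbb{R}$. Moreover, $F_{U_I}=\Phi\circ F_{U_N}$ and $F_{V_I}=\Psi\circ F_{V_N}$, where $\Phi$ and $\Psi$ are bijections of $[0,1]$ with $\|\Phi\|_s,\|\Psi\|_s\leq L$ and $\Phi',\Psi'\geq1/L$.
\end{assum}

\begin{assum}\label{a.dens}
The density of $F_{V_N}$ is at least $1/L$ within distance $1/L$ of $v^*=Q_{V_I}(\tau_V)$.
\end{assum}

Assumption \ref{a.sample} describes repeated cross sections of individuals. It leaves the dependence between $V_{g0}$ and $V_{g1}$ free. Assumption \ref{a.h} says that the outcome has the same range in every group, as a test score would, and that $h$ is strictly increasing in both unobservables for $u\in(0,1)$. In Assumption \ref{a.dist}, the uniform distribution is a normalization, and $\Phi$ and $\Psi$ describe selection into the treated pool. Assumption \ref{a.dens} is used only for $\theta_Q$. After relabeling $u$ as $\log\{u/(1-u)\}$, these models satisfy Assumptions 2.1--2.4 of \cite{chenfeng}.

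Among the models satisfying Assumptions \ref{a.sample}--\ref{a.dens}, the three cases of their Theorem 1 are the classes
\begin{align*}
\cP_1&:\ \Phi\text{ is the identity},\\
\cP_2&:\ \Psi\text{ is the identity},\\
\cP_3&:\ h(\cdot,\cdot,1)=T\circ h(\cdot,\cdot,0)\text{ for some strictly increasing }T.
\end{align*}
Throughout, $L$ exceeds a threshold that depends only on $(s,\tau_V)$. Positive constants $c$ and $C$ depend only on $(s,L,\tau_U,\tau_V)$ and may change from line to line. Two models are \emph{observationally equivalent} if, in each pool, they give the same joint distribution to the $2n$ outcomes observed in a group.

\begin{theorem}\label{thm.id}
For every $n\geq1$, the following hold.
\begin{enumerate}
\item[(i)] Each of $\cP_1$ and $\cP_2$ contains two observationally equivalent models whose ATTs are $a$ and $-a$, with $a\geq cn^{-(2s-1)}$. The two models differ only in $h(\cdot,\cdot,1)$. Conversely, the ATTs of any two observationally equivalent models in $\cP_1$, or in $\cP_2$, differ by at most $Cn^{-(2s-1)}$.
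\item[(ii)] The ATT is identified in $\cP_3$.
\item[(iii)] For $j=1,2,3$, the supremum of the difference in $\theta_Q$ over observationally equivalent pairs in $\cP_j$ lies between $cn^{-s}$ and $Cn^{-s}$.
\end{enumerate}
\end{theorem}

Part (ii) is the argument of \cite{athey} applied to the index, and we include it for contrast. Part (i) shows that the other two cases behave differently, even for a mean. Since the two models agree on everything except $h(\cdot,\cdot,1)$, knowing the pre-treatment production function and the selection mechanism would not separate them. In both models $h$ and all four CDFs are infinitely differentiable.

\begin{remark}
Theorem \ref{thm.id} concerns the worst case. Particular models may be identified from small groups under a completeness condition \citep{hu}, or when the number of group types is small relative to $n$ \citep{vandermeulen}. Our example has a continuum of types, and its within-group densities span a space of dimension at most four.
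\end{remark}

\subsection{The Example}

Let $V$ be a smooth random variable plus the sum of $m+1$ independent uniform variables of width $\eta$. The fractional part of $V/\eta$ is then uniform, and every bounded function of it is uncorrelated with every polynomial in $V$ of degree at most $m$. Let the CDF of the outcome in a control group with $V=v$ be
\begin{equation}\label{eq.F}
F^{\pm}(y\mid v)=y-\alpha v\kappa(y)\pm\varepsilon\eta^sA(y,v/\eta),\qquad A(y,x+1/2)=-A(y,x).
\end{equation}
Here $\alpha$ and $\varepsilon$ are small constants and $\kappa$ is a fixed function. The factor $\eta^s$ keeps $s$ derivatives bounded. The likelihood of a group is a polynomial in $V$ whose coefficients are periodic in $V/\eta$. If its degree is at most $m$, integrating out $V$ removes the phase, and the two signs give the same data. This allows $\eta$ to be of order $1/n$.

To move the ATT, the treated must be concentrated on the crests of the ripple. A density with $s-1$ bounded derivatives can oscillate with period $\eta$ and height $\eta^{s-1}$, so the ATT moves by $\eta^{2s-1}$. In case (i) we put this oscillation in the density of the group unobservable. In case (ii) that density must be the same in both pools, so the oscillation goes into the density of the individual unobservable. The ripple must then follow an individual's rank within her group. We achieve this with a wave that travels in $y$ as $v$ changes.

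\subsection{Testable Implications}

Theorem 2 of \cite{chenfeng} gives a testable implication of the index restriction in terms of within-group quantiles. With finite groups, the restriction cannot be confirmed. When $V_{g0}$ and $V_{g1}$ are independent, one of the two models in Theorem \ref{thm.id}(i) can be chosen to have $h(\cdot,\cdot,0)=h(\cdot,\cdot,1)$; see the end of the proof of Lemma \ref{lem.pairs}. The data then agree exactly with a model that has no time effect at all. In the other model, the before--after comparison and pooled CIC both misstate the ATT by at least $cn^{-(2s-1)}$.

\section{Minimax Rates with Finite Groups}

With finitely many groups, models need only be close to observationally equivalent to be confused. Define
\[
\delta=\{n\min(n,\log G)\}^{-1/2},\qquad \mathcal{R}_j(\theta)=\inf_{\hat\theta}\sup_{P\in\cP_j}\E_P|\hat\theta-\theta(P)|,
\]
where the infimum is over all estimators based on the individual level data. We write $a\asymp b$ if $cb\leq a\leq Cb$.

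\begin{theorem}\label{thm.rate}
For all $n\geq1$ and $G\geq3$,
\begin{enumerate}
\item[(i)] $\mathcal{R}_j(\ATT)\asymp G^{-1/2}+\delta^{2s-1}$ for $j=1,2$;
\item[(ii)] $\mathcal{R}_3(\ATT)\asymp G^{-1/2}$;
\item[(iii)] $\mathcal{R}_j(\theta_Q)\asymp G^{-1/2}+\delta^{s}$ for $j=1,2,3$.
\end{enumerate}
The same rates hold if the classes are restricted by requiring $V_{g0}=V_{g1}$, or by requiring $V_{g0}$ and $V_{g1}$ to be independent.
\end{theorem}

\begin{corollary}\label{cor}
Let $\nu=2s-1$ for the ATT in $\cP_1$ or $\cP_2$, and let $\nu=s$ for $\theta_Q$ in any of the three classes.
\begin{enumerate}
\item[(i)] As $G\to\infty$, the minimax risk is $O(G^{-1/2})$ if and only if $n\gtrsim G^{1/\nu}/\log G$.
\item[(ii)] For large $N$, the smallest minimax risk among designs with $nG\leq N$ is of order $(N\log N)^{-\nu/(2\nu+2)}$.
\end{enumerate}
\end{corollary}

\begin{table}[htbp]
\centering
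\caption{Order of the Group Size Needed for Root-$G$ Estimation}
\begin{tabular}{lcc}
\hline\hline
 & ATT & Counterfactual quantile\\
\hline
(i) Same distribution of $U$ & $G^{1/(2s-1)}/\log G$ & $G^{1/s}/\log G$\\
(ii) Same distribution of $V$ & $G^{1/(2s-1)}/\log G$ & $G^{1/s}/\log G$\\
(iii) Single index & $1$ & $G^{1/s}/\log G$\\
\hline
\end{tabular}
\end{table}

Once $\log G$ exceeds $n$, the term $\delta^\nu$ equals the identification error of Theorem \ref{thm.id}. Before that point, more groups reduce it only logarithmically. Corollary \ref{cor}(ii) measures the cost of group heterogeneity in cases (i) and (ii). With $s=2$, the best design estimates the ATT at rate $(N\log N)^{-3/8}$, whereas the index restriction gives $N^{-1/2}$.

\begin{remark}
The lower bounds carry over to every larger class of models. The upper bounds use the common outcome range. We do not treat designs that follow the same individuals over time, where the rates may differ.
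\end{remark}

\subsection{Comparison with Plug-in Estimation}

The estimator of \cite{chenfeng} for case (i) plugs in sample quantiles from each group. If these are order statistics, it depends on $\tau_U$ only through $\lceil n\tau_U\rceil$, while $\theta_Q$ has slope at least $1/L$ in $\tau_U$. Its largest error over an interval of values of $\tau_U$ is therefore at least of order $1/n$, and root-$G$ accuracy on that interval requires $n\gtrsim G^{1/2}$. The constants in Theorem \ref{thm.rate} can be taken uniform for $\tau_U$ in compact subsets of $(0,1)$. Hence this requirement can be relaxed by a logarithm when $s=2$ and by a power of $G$ when $s\geq3$. In a related model of noisy measurements, \cite{jochmans} derive a plug-in bias of order $1/n$ and a correction that is valid when $G/n^4\to0$. Corollary \ref{cor} gives the limit of all such corrections in the present model.

\subsection{Comparison with Binomial Mixtures and Barycenters}\label{sec.comp}

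The quantity $\delta$ is familiar. Over a range of $n$, it is the Wasserstein-1 rate for estimating a mixing distribution from $G$ binomial counts with $n$ trials each \citep{tian,vinayak}. Those papers prove lower bounds by matching moments, as we do. \cite{leekennedy} obtain minimax rates for a smooth mixing density, and \cite{threshold} does so for threshold probabilities. The average of the within-group quantile functions, which we use in case (ii), defines a Wasserstein barycenter. Its estimation is studied by \cite{bigot} and \cite{barycenter}, and \cite{peng} connect it to binomial mixtures. Our Lemma \ref{lem.bin} belongs to this literature, and the exponent in Theorem \ref{thm.rate}(iii) is the one it suggests.

The main new results are Theorems \ref{thm.id}(i) and \ref{thm.rate}(i), which do not follow from rates for one mixture. The ATT is a nonlinear functional of three mixing distributions, and for $s\geq2$ its error term $\delta^{2s-1}$ is of smaller order than the error $\delta^s$ for a quantile. The lower bound must also hold when the outcomes themselves are observed, and when all groups lie in one smooth, stochastically ordered family. Products of two approximation errors appear in the bias bounds of \cite{beyhum} for panel models with a known likelihood. Perturbing two nuisance functions together is a standard route to lower bounds for functionals \citep{robins}.

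\section{Implementation}

The estimators below serve to show that the rates are attained. They use $s$ and $L$, and we make no claim about computational cost.

\subsection{Reduction to Binomial Mixtures}\label{sec.counts}

Fix a cell $kt\in\{N0,N1,I0\}$, and let $R_{kt}(x,y)=\Pr\{Y_{gt}(x)\leq y\}$. Draw independent uniform variables $Z_{ig}$ and $Z_g$ on $[0,1]$. Each count $X_g$ below is binomial with $n$ trials, given a latent success probability whose CDF is $M_{kt}$:
\begin{align}
X_g&=\textstyle\sum_i1\{Z_{ig}\leq Y_{igt}\}, & M_{kt}(x)&=\Pr\{\E(Y_{igt}\mid V_{gt})\leq x\};\label{eq.c1}\\
X_g&=\textstyle\sum_i1\{Y_{igt}\leq Z_g\}, & M_{kt}(x)&=\E Y_{gt}(x);\label{eq.c2}\\
X_g&=\textstyle\sum_i1\{Y_{igt}\leq y\}, & M_{kt}(x)&=1-R_{kt}(x,y).\label{eq.c3}
\end{align}
For the last two lines, note that the success probability at threshold $y$ is at most $x$ exactly when $y\leq Y_{gt}(x)$. Thus one random threshold per individual gives the distribution of group means, and one per group gives the mean of the group quantiles.

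Write $(a)_l=a(a-1)\cdots(a-l+1)$. For a polynomial $f(p)=\sum_{l\leq n}f_lp^l$, let $\mathcal{U}f(X)=\sum_lf_l(X)_l/(n)_l$. This is the unique unbiased estimator of $f(p)$ from a binomial count. Let $\varphi_0,\varphi_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$, and set
\[
K=\min\big\{n,\lceil\gamma\sqrt{n\log G}\rceil\big\},\qquad \gamma=(32es)^{-1/2}.
\]
Then $K\geq\gamma/\delta$. If $K=1$, we have $\delta\geq\gamma$, and the upper bounds that involve $\delta$ are trivial. So assume $K\geq2$. For $r<K$, let $\hat c_r$ be the average over groups of $\mathcal{U}f(X_g)$ with $f(p)=\int_p^1\varphi_r$. It is unbiased for $\int_0^1M\varphi_r$, where $M$ is the mixing CDF. With $K'=\lfloor K/2\rfloor$, define
\[
\hat M=\sum_{r<K}\hat c_r\varphi_r,\qquad \check M=\sum_{r<2K'}\min(1,2-r/K')\,\hat c_r\varphi_r.
\]
Let $\Pi$ denote the $L^2[0,1]$ projection onto polynomials of degree less than $K$.

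\subsection{The ATT}

Use \eqref{eq.c1} in $\cP_1$ and \eqref{eq.c2} in $\cP_2$. Choose a model in the class whose mixing CDFs $\tilde M_{kt}$ minimize $\sum_{kt}\|\Pi\tilde M_{kt}-\hat M_{kt}\|_2$ to within $G^{-1/2}$, and let $\hat\theta_M$ be its value of $\theta_M$. The choice can be made measurable by searching a countable set of models with dense coefficient vectors.

In $\cP_3$, keep one individual per group and period. Let $\hat T$ be the empirical CDF of cell $N0$ followed by the empirical quantile function of cell $N1$. Let $\hat\theta_M$ be the average of $\hat T$ over cell $I0$.

In all three classes, subtract $\hat\theta_M$ from the mean outcome of the treated in period 1.

\subsection{The Counterfactual Quantile}\label{sec.estq}

Let $\hat R_{kt}(x,y)=1-\check M_{kt}(x)$, computed from \eqref{eq.c3}. Use disjoint halves of the control groups for $\hat R_{N0}$ and $\hat R_{N1}$. Put $\rho=\min(\tau_U,1-\tau_U)/L^2$ and $J=[\rho,1-\rho]$. For a function $D$ on $J$, define $\operatorname{root}(D)=\rho+\operatorname{Leb}\{x\in J:D(x)<0\}$. Start from $\hat y_0=\operatorname{root}\{\hat R_{I0}(\tau_U,\cdot)-\tau_V\}$, and set
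\[
(\hat\tau_U',\hat\tau_V')=\begin{cases}\big(\tau_U,\ \hat R_{N0}(\tau_U,\hat y_0)\big)&\text{in }\cP_1,\\ \big(\operatorname{root}\{\tau_V-\hat R_{N0}(\cdot,\hat y_0)\},\ \tau_V\big)&\text{in }\cP_2.\end{cases}
\]
In these two classes the estimator is $\hat\theta_Q=\operatorname{root}\{\hat R_{N1}(\hat\tau_U',\cdot)-\hat\tau_V'\}$. In $\cP_3$ it is $\hat\theta_Q=\hat T(\hat y_0)$.

\appendix
\section*{Appendix}
\setcounter{equation}{0}\renewcommand\theequation{A.\arabic{equation}}

Part (i) of the first lemma is the basic identity of nonsubtractive dithering \citep{gray}.

\begin{lemma}\label{lem.phase}
Let $\xi_0,\ldots,\xi_m$ be independent and uniform on $[-1/2,1/2]$, and let $B=\eta\sum_{i=0}^m\xi_i$.
\begin{enumerate}
\item[(i)] If $\chi$ is bounded with period one, then $\E[B^l\chi(x+B/\eta)]=\E[B^l]\int_0^1\chi$ for all real $x$ and all integers $0\leq l\leq m$.
\item[(ii)] Let $V=\bar V+B$, where $\bar V$ is independent of $B$ and both $\bar V$ and $V$ lie in $[0,1]$. For $i=1,\ldots,d$, let $a_i(y,x)$ be bounded with period one in $x$, and let $|b_i(y)|\leq1/8$. Suppose that, for all $x$ and all $v\in[0,1]$, the function $a_i(\cdot,x)+vb_i$ is a density on $[0,1]$ that is at least $1/2$. Let $P_\omega$ be the law of $(Y_1,\ldots,Y_d)$ when, given $V$, they are independent with densities $a_i(\cdot,V/\eta+\omega)+Vb_i$. Then $P_0=P_{1/2}$ if $m\geq d$, and $\|P_0-P_{1/2}\|_1\leq4^{-m}$ if $d(m+1)\eta^2\leq1$.
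\end{enumerate}
\end{lemma}

\begin{proof}
Each monomial in the expansion of $B^l$ omits at least one $\xi_i$. Integrating over that variable first replaces $\chi$ by $\int_0^1\chi$. This proves (i).

For (ii), it suffices to argue conditionally on $\bar V=\bar v$. Put $\bar a_i=a_i+\bar vb_i$ and
\[
e_l(y,x)=\sum_{|S|=l}\ \prod_{i\in S}b_i(y_i)\prod_{i\notin S}\bar a_i(y_i,x),
\]
where $S$ ranges over subsets of $\{1,\ldots,d\}$. The density of $P_\omega$ is $\sum_{l=0}^d\E[B^le_l(y,\omega+\bar v/\eta+B/\eta)]$. By (i), the terms with $l\leq m$ do not depend on $\omega$, which gives the first claim.

The hypotheses imply $\int b_i=0$. Hence, for fixed $x$, the products $\prod_{i\in S}b_i/\bar a_i$ are orthogonal under the density $\prod_i\bar a_i$. Since $\int b_i^2/\bar a_i\leq1/32$, the Cauchy--Schwarz inequality gives $\int|e_l(y,x)|\,dy\leq\binom{d}{l}^{1/2}32^{-l/2}$. Using $|B|\leq(m+1)\eta/2$ and $\binom dl\leq(ed/l)^l$, we obtain
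\[
\|P_0-P_{1/2}\|_1\leq2\sum_{l>m}\left\{\frac{ed(m+1)^2\eta^2}{128\,l}\right\}^{l/2}\leq2\sum_{l>m}4^{-l}\leq4^{-m}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem.pairs}
Let $1\leq m\leq2n$ and $\bar\eta=\{n(m+1)\}^{-1/2}$. Require either $V_{g0}=V_{g1}$ or independence of $V_{g0}$ and $V_{g1}$. There exist
\begin{enumerate}
\item[(a)] two models in $\cP_1$ that differ only in $h(\cdot,\cdot,1)$ and have ATTs $\pm a$, with $a\geq c\bar\eta^{2s-1}$;
\item[(b)] two models in $\cP_2$ with the same properties;
\item[(c)] two models in $\cP_1\cap\cP_2\cap\cP_3$ whose values of $\theta_Q$ differ by at least $c\bar\eta^s$.
\end{enumerate}
In each pair, the laws of the full sample are within total variation distance $2G4^{-m}$. If $m=2n$, the two models are observationally equivalent.
\end{lemma}

\begin{proof}
\textit{Common ingredients.} Fix a smooth $\kappa$ on $[0,1]$ with $\kappa(0)=\kappa(1)=0$, $\kappa(y)\geq y(1-y)$, and $\kappa=1$ on $[1/4,3/4]$. Fix $\alpha\in(0,1)$ with $\alpha|\kappa'|\leq1/8$. Fix a smooth nonzero $\beta$ with values in $[0,1]$ and support in $[1/4,3/4]$. For a small constant $c_0\leq1/2$, let $\eta$ be the largest number not exceeding $c_0\bar\eta$ for which $1/(\alpha\eta)$ is an integer. Then $\eta\asymp\bar\eta$ and $2n(m+1)\eta^2\leq1$, and the variable $B$ of Lemma \ref{lem.phase} satisfies $|B|\leq c_0$. Put $\lambda=2\pi/(\alpha\eta)$.

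Let $\bar V$ have a smooth density on $\mathbb{R}$ that is positive exactly on $(1/16,15/16)$, and let $F_{V_N}$ be the CDF of $\bar V+B$. Convolution does not increase bounds on derivatives. For small $c_0$, depending on $\tau_V$, this distribution is supported in $[0,1]$. Its density $f_N$ is bounded below, uniformly in $m$ and $\eta$, on $[1/8,7/8]$ and on a fixed neighborhood of the interval between its $\tau_V/2$ and $(1+\tau_V)/2$ quantiles. Every $\Psi$ below has $\Psi'\leq2$, so $v^*$ lies in this interval and Assumption \ref{a.dens} holds.

Let $F^0(y\mid v)=y-\alpha v\kappa(y)$, and define $F^\pm$ by \eqref{eq.F}, with $A$ equal to one of
\[
A_1(y,x)=-\kappa(y)\cos\{2\pi(x-x_0)\},\qquad A_2(y,x)=\beta(y)\cos(\lambda y-2\pi x).
\]
In both cases, $\eta^sA(y,v/\eta)$ vanishes at $y=0$ and $y=1$, its norm $\|\cdot\|_s$ is bounded uniformly in $\eta$, and its derivative in $v$ is at most $2\pi\kappa(y)$ in absolute value. So for a small fixed $\varepsilon$,
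\[
1/2\leq\partial_yF^\pm\leq2,\qquad-\partial_vF^\pm\geq\alpha\kappa/2.
\]
Let $h^0(\cdot,v)$ and $h^\pm(\cdot,v)$ be the inverses of $F^0(\cdot\mid v)$ and $F^\pm(\cdot\mid v)$. By the implicit function theorem, they have bounded derivatives up to order $s$. They also satisfy $1/2\leq\partial_uh\leq2$ and $\partial_vh\geq\alpha u(1-u)/16$. Thus Assumption \ref{a.h} holds for large $L$.

\textit{Pair (a).} Take $h(\cdot,\cdot,0)=h^0$ and $h(\cdot,\cdot,1)=h^\pm$, using $A_1$ with $x_0=0$. Let $\Phi$ be the identity. Let $f$ be the density of $\bar V'+B$, where $\bar V'$ is independent of $B$ and has a fixed smooth density supported in $[3/8,5/8]$. Give the treated groups the density
\[
f_I(v)=f_N(v)+\varepsilon\eta^{s-1}f(v)\cos(2\pi v/\eta).
\]
The second term integrates to zero by Lemma \ref{lem.phase}(i). It has $s-1$ derivatives bounded by a constant times $\varepsilon$, and it is supported where $f_N$ is bounded below. Hence $\Psi=F_{V_I}\circ Q_{V_N}$ satisfies Assumption \ref{a.dist}, with $1/2\leq\Psi'\leq2$ for small $\varepsilon$.

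The untreated mean of a group in period 1 is $1-\int F^\pm(y\mid v)\,dy$. The two means differ by $2\varepsilon\eta^s\cos(2\pi v/\eta)\int\kappa$. Lemma \ref{lem.phase}(i) also gives $\int f_I(v)\cos(2\pi v/\eta)\,dv=\varepsilon\eta^{s-1}/2$. Therefore
\[
\theta_M^+-\theta_M^-=\varepsilon^2\eta^{2s-1}\int_0^1\kappa.
\]

\textit{Pair (b).} Take $h(\cdot,\cdot,0)=h^0$ and $h(\cdot,\cdot,1)=h^\pm$, using $A_2$. Let $\Psi$ be the identity and $\Phi(u)=u+\varepsilon\lambda^{-s}\sin(\lambda u)$. Since $\lambda$ is a multiple of $2\pi$, Assumption \ref{a.dist} holds. The counterfactual CDF in a treated group is $\Phi(F^\pm(y\mid V))$, so
\[
\theta_M^--\theta_M^+=\int_0^1\E\big[\Phi(F^+(y\mid V))-\Phi(F^-(y\mid V))\big]dy.
\]
The integrand vanishes off the support of $\beta$. On that support $\kappa=1$, and so
\[
\vartheta:=\lambda F^0(y\mid V)=\lambda y-2\pi V/\eta.
\]
This angle is uniform modulo $2\pi$. With $z=\varepsilon\eta^s\beta(y)$, we have $F^\pm=F^0\pm z\cos\vartheta$, and hence
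\[
\Phi(F^+)-\Phi(F^-)=2z\cos\vartheta+2\varepsilon\lambda^{-s}\cos\vartheta\,\sin(\lambda z\cos\vartheta).
\]
The first term has mean zero. If $\varepsilon\leq\alpha/4$, then $\lambda z\leq\pi/2$. Since $x\sin x\geq2x^2/\pi$ for $|x|\leq\pi/2$, the second term has mean at least $(2/\pi)\varepsilon\lambda^{1-s}z$. Therefore
\[
\theta_M^--\theta_M^+\geq(2/\pi)\varepsilon^2\lambda^{1-s}\eta^s\int_0^1\beta\geq c\eta^{2s-1}.
\]

\textit{Pair (c).} Let $\Phi$ and $\Psi$ be the identity. Take $h(\cdot,\cdot,0)=h(\cdot,\cdot,1)=h^\pm$, using $A_1$ with $x_0=v^*/\eta$. Then $F^\pm(\theta_Q^\pm\mid v^*)=\tau_U$ and $F^+(\theta_Q^-\mid v^*)=\tau_U-2\varepsilon\eta^s\kappa(\theta_Q^-)$. Since $\partial_yF^+\leq2$,
\[
\theta_Q^+-\theta_Q^-\geq\varepsilon\eta^s\kappa(\theta_Q^-)\geq\varepsilon\eta^s\tau_U(1-\tau_U)/4.
\]

\textit{The data.} In each pair, draw the treated outcomes independently of everything else from one distribution with mean $(\theta_M^++\theta_M^-)/2$. The two ATTs then sum to zero. The other observations form at most $3G$ independent blocks, each consisting of $d\leq2n$ outcomes that share one draw of $V$. In pairs (a) and (b), the treated blocks have the same law under both signs. Every remaining block has the form in Lemma \ref{lem.phase}(ii), with $b_i=-\alpha\kappa'$ and with $a_i$ equal to $1$ or to $1+\varepsilon\eta^s\partial_yA$. Changing the sign amounts to changing $\omega$ from $0$ to $1/2$. Summing the bound of that lemma over blocks proves the claims about the laws.

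If $V_{g0}$ and $V_{g1}$ are independent, period 0 forms separate blocks. In pairs (a) and (b) we may then use $h^+$ in place of $h^0$ in both models, with no other change to the argument.
\end{proof}

The next lemma uses four classical facts.
\begin{itemize}
\item If $\psi=\sum_r\psi_r\varphi_r$ is a polynomial, the orthogonality of the associated Legendre functions gives
\begin{equation}\label{eq.leg}
\int_0^1\{x(1-x)\}^l\,\psi^{(l)}(x)^2dx=\sum_{r\geq l}\psi_r^2\frac{(r+l)!}{(r-l)!}\leq\sum_r\psi_r^2(r+1)^{2l}.
\end{equation}
\item The $\varphi_r$ are bounded on $J$, uniformly in $r$ \citep[Theorem 7.3.3]{szego}.
\item The Ces\`aro means of order one of Legendre series are uniformly bounded operators on $C[0,1]$. This is the zonal case of the result for the two-dimensional sphere \citep[Section 2.4]{daixu}.
\item By Jackson's theorem, for $0\leq l\leq s$, a function $f$ on $[0,1]$ is within $CK^{-l}\|f\|_l$ of a polynomial of degree less than $K$, in supremum norm.
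\end{itemize}

\begin{lemma}\label{lem.bin}
Suppose the mixing CDF $M$ satisfies $M(0)=0$ and $\|M\|_s\leq C$ on $[0,1]$, and that at least $G/3$ independent counts are used. Then
\[
\E\|\hat M-\Pi M\|_2\leq C(G^{-1/2}+\delta^{2s-1}),\qquad\sup_{x\in J}\E\{\check M(x)-M(x)\}^2\leq C(G^{-1/2}+\delta^s)^2.
\]
\end{lemma}

\begin{proof}
Write a count as a sum of $n$ independent Bernoulli($p$) variables $\zeta_i$. By uniqueness, $\mathcal{U}$ maps the polynomial $(\cdot-p)^l$ to the average of $\prod_{i\in S}(\zeta_i-p)$ over sets $S$ of size $l$. These averages are orthogonal, with second moments $\{p(1-p)\}^l/\binom nl$. Expanding $f$ around $p$ and using $(n)_l\geq(n/e)^l$ gives
\[
\E_p(\mathcal{U}f)^2=\sum_{l=0}^n\frac{\{p(1-p)\}^lf^{(l)}(p)^2}{l!\,(n)_l}\leq\sum_{l=0}^n\frac{(e/n)^l}{l!}\{p(1-p)\}^lf^{(l)}(p)^2.
\]
Take $f(p)=\int_p^1\psi$ with $\psi=\sum_{r<K}\psi_r\varphi_r$. For $l\geq1$, \eqref{eq.leg} gives
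\[
\int_0^1\{p(1-p)\}^lf^{(l)}(p)^2dp\leq\sum_r\psi_r^2(r+1)^{2l-2}.
\]
For $l=0$, Legendre's equation gives $\int_p^1\varphi_r=p(1-p)\varphi_r'(p)/\{r(r+1)\}$ when $r\geq1$, so \eqref{eq.leg} yields $\int f^2\leq4\sum_r\psi_r^2(r+1)^{-2}$. Since $M$ has a bounded density,
\begin{equation}\label{eq.var}
\operatorname{Var}\Big(\sum_{r<K}\psi_r\hat c_r\Big)\leq\frac CG\sum_{r<K}\frac{\psi_r^2}{(r+1)^2}\exp\{e(r+1)^2/n\}.
\end{equation}

Let $\sigma^2=G^{-1}\sum_{r=1}^Kr^{-2}\exp(er^2/n)$. Since $K\geq2$, we have $K\leq2\gamma\sqrt{n\log G}$, and so $\exp(eK^2/n)\leq G^{1/(8s)}$. Splitting the sum at $r=\sqrt n$ gives
\[
\sigma^2\leq CG^{-1}\big(1+n^{-1/2}G^{1/(8s)}\big).
\]
If $n\geq G^{1/(4s)}$, this is at most $C/G$. Otherwise $\delta\geq1/n\geq G^{-1/(4s)}$, and $\delta^{4s-2}\geq G^{-1+1/(2s)}\geq c\sigma^2$. In either case $\sigma\leq C(G^{-1/2}+\delta^{2s-1})$.

Applying \eqref{eq.var} to each coefficient and summing gives $\E\|\hat M-\Pi M\|_2^2\leq C\sigma^2$, which proves the first claim. Because the $\varphi_r$ are bounded on $J$, \eqref{eq.var} also gives $\operatorname{Var}\check M(x)\leq C\sigma^2$ there. The map $M\mapsto\E\check M$ is twice one Ces\`aro mean minus another, so it is uniformly bounded on $C[0,1]$. It also preserves polynomials of degree at most $K'$. By Jackson's theorem, the bias is at most $CK^{-s}\leq C\delta^s$. The second claim follows because $\delta^{2s-1}\leq\delta^s$.
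\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.id}]
The lower bounds are Lemma \ref{lem.pairs} with $m=2n$. For the rest, an estimator has the same distribution under two observationally equivalent models. Their parameters therefore differ by at most twice the upper bound in Theorem \ref{thm.rate}, whose proof does not use the present theorem. Let $G\to\infty$, and note that $\delta=1/n$ once $\log G\geq n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.rate}]
\textit{Lower bounds.} If the laws of the sample under two models are within total variation distance $1/2$, every estimator has risk at least one quarter of the gap in the parameter under one of them. Apply Lemma \ref{lem.pairs} with $m=\min\{2n,\lceil\log G\rceil+1\}$. The distance is zero if $m=2n$, and otherwise it is at most $2G4^{-m}\leq1/2$. Since $\bar\eta\geq\delta/2$, we obtain the terms $\delta^{2s-1}$ and $\delta^s$.

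For the term $G^{-1/2}$, take $h=h^0$ in both periods, let $\Phi$ and $\Psi$ be the identity, and keep the law of the treated outcomes fixed. Compare $F_{V_N}=F_{\bar V}$ with $F_{V_N}=F_{\bar V}-c_1G^{-1/2}\chi$. Here $\chi\geq0$ is smooth, equals one at the $\tau_V$ quantile of $\bar V$, and has compact support in $(1/16,15/16)$. For small $c_1$, both models lie in all three classes, and the chi-squared divergence between the two laws of $V$ is at most $Cc_1^2/G$. The sample involves at most $4G$ independent draws of $V$, so the total variation distance is at most $1/2$. The perturbation raises the $\tau_V$ quantile of $V$, and hence $\theta_Q$, by at least $cG^{-1/2}$. Integration by parts shows that it raises $\theta_M$ by $c_1G^{-1/2}\iint\partial_vh^0(u,v)\chi(v)\,du\,dv\geq cG^{-1/2}$.

All these pairs are available under either restriction on $(V_{g0},V_{g1})$.

\textit{Upper bounds: preliminaries.} The mean of the treated outcomes is estimated with risk at most $G^{-1/2}$, so for the ATT it suffices to consider $\theta_M$. Averaging an estimator over the auxiliary uniform variables cannot increase its risk.

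We use the following observation twice. Suppose $\mu:[0,1]\to[c,1-c]$ has $\|\mu\|_s\leq C$ and $|\mu'|\geq c$. Then the CDF of $\mu(V_{gt})$ satisfies the hypothesis of Lemma \ref{lem.bin}. This follows from the inverse function theorem, because the derivatives of $F_{V_k}$ of orders $1,\ldots,s$ vanish at $0$ and $1$.

\textit{Upper bound in (i).} We first show that, in both classes, the three mixing CDFs are
\begin{equation}\label{eq.triple}
M,\qquad S\circ M,\qquad M\circ W,
\end{equation}
where $M=M_{N0}$, the maps $S$ and $W$ are increasing bijections of $[0,1]$, and $M$, $S$, $W$ and $W^{-1}$ have norm $\|\cdot\|_s$ at most $C$. We also show that $\Gamma=\int_0^1S\circ M\circ W$ determines $\theta_M$.

In $\cP_1$, the group mean in either pool is $\mu_t(v)=\int_0^1h(u,v,t)\,du$. It takes values in $[1/(2L),1-1/(2L)]$ and has $\mu_t'\geq1/(6L)$, so the observation applies. Take $S=\Psi$, which gives $M_{I0}=S\circ M$. The domain and the range of $\mu_0\circ\mu_1^{-1}$ are intervals of length at least $c$, at distance at least $c$ from $0$ and $1$. So this map extends to a bijection $W$ of $[0,1]$ with the required bounds, and $M_{N1}=M\circ W$. The counterfactual group means of the treated have CDF $\Psi\circ M_{N1}$, and thus $\theta_M=1-\Gamma$.

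In $\cP_2$, we have $M_{Nt}(x)=\E h(x,V_{gt},t)$. This is a bijection of $[0,1]$ with $\|M_{Nt}\|_s\leq L$ and $M_{Nt}'\geq1/L$. Take $S=M_{N1}\circ M_{N0}^{-1}$ and $W=\Phi^{-1}$. Then $M_{N1}=S\circ M$ and $M_{I0}=M\circ W$, and $\theta_M=\int_0^1M_{N1}\circ\Phi^{-1}=\Gamma$.

Now mark the fitted model with tildes, and put $w=(\tilde W^{-1})'$. A change of variables gives
\begin{align*}
\Gamma-\tilde\Gamma&=\int_0^1\{S(M\circ W)-S(\tilde M\circ\tilde W)\}+\int_0^1\{S(\tilde M)-\tilde S(\tilde M)\}\,w\\
&=\int_0^1\{S(M\circ W)-S(\tilde M\circ\tilde W)\}-\int_0^1\{S(M)-S(\tilde M)\}\,w+\int_0^1\{S\circ M-\tilde S\circ\tilde M\}\,w.
\end{align*}
In the first two integrals of the last line, use $S(a)-S(b)=(a-b)\int_0^1S'(b+z(a-b))\,dz$. In view of \eqref{eq.triple}, we obtain the exact identity
\[
\Gamma-\tilde\Gamma=\sum_{kt}\int_0^1\Delta_{kt}\,\omega_{kt},\qquad\Delta_{kt}=M_{kt}-\tilde M_{kt},
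\]
where $\|\Delta_{kt}\|_s\leq C$ and $\|\omega_{kt}\|_{s-1}\leq C$. By orthogonality and Jackson's theorem, each term satisfies
\[
\Big|\int_0^1\Delta\omega\Big|\leq\|\Pi\Delta\|_2\|\omega\|_2+\|\Delta-\Pi\Delta\|_2\|\omega-\Pi\omega\|_2\leq C\|\Pi\Delta\|_2+CK^{-(2s-1)}.
\]
The definition of the fit implies $\sum_{kt}\|\Pi\Delta_{kt}\|_2\leq2\sum_{kt}\|\hat M_{kt}-\Pi M_{kt}\|_2+G^{-1/2}$. Lemma \ref{lem.bin} and $K\geq\gamma/\delta$ now give the bound.

\textit{Upper bound in (ii).} The pooled control outcomes have CDFs $F_{N0}$ and $F_{N1}$ with densities between $1/L$ and $L$ on $[0,1]$. The map $T=F_{N1}^{-1}\circ F_{N0}$ is therefore Lipschitz, and
\[
\sup|\hat T-T|\leq L\sum_{t=0,1}\sup|\hat F_{Nt}-F_{Nt}|,
\]
where $\hat F_{Nt}$ is the empirical CDF. By the Dvoretzky--Kiefer--Wolfowitz inequality, the right side has mean at most $CG^{-1/2}$. The bound follows because $\theta_M=\E T(Y_{ig0})$ in pool $I$.

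\textit{Upper bound in (iii).} Put $\epsilon=G^{-1/2}+\delta^s$. For $y\in J$, the success probability in \eqref{eq.c3} is $F_{U_k}(u(v))$, where $h(u(v),v,t)=y$. Since $u(v)\in[\rho/L,1-\rho/L]$, it is a function of $v$ to which the observation applies. Lemma \ref{lem.bin} gives
\begin{equation}\label{eq.Rhat}
\E\{\hat R_{kt}(x,y)-R_{kt}(x,y)\}^2\leq C\epsilon^2\qquad\text{for all }(x,y)\in J^2.
\end{equation}

Let $\tau_U'=\Phi^{-1}(\tau_U)$, $\tau_V'=\Psi^{-1}(\tau_V)$ and $y_0=h(\tau_U',v^*,0)$. The numbers $\tau_U$, $\tau_U'$, $y_0$ and $\theta_Q$ lie in $J$, and
\begin{equation}\label{eq.three}
R_{I0}(\tau_U,y_0)=\tau_V,\qquad R_{N0}(\tau_U',y_0)=\tau_V',\qquad R_{N1}(\tau_U',\theta_Q)=\tau_V'.
\end{equation}
We have $R_{kt}(x,y)=F_{V_k}(v)$, where $v$ solves $h(Q_{U_k}(x),v,t)=y$ and is set to the nearer endpoint of $[0,1]$ if there is no solution. For $x\in J$, the derivatives of $h(Q_{U_k}(x),v,t)$ in $x$ and $v$ lie between $c$ and $C$. Hence $R_{kt}$ is Lipschitz on $J^2$, nonincreasing in $x$ and nondecreasing in $y$. By Assumptions \ref{a.dist} and \ref{a.dens}, both densities of $V$ are at least $c$ near $v^*$. So if one argument in any equation of \eqref{eq.three} moves by $z$ within $J$, the left side moves by at least $c|z|$. This holds for small $z$ by the derivative bounds, and for all $z$ by monotonicity.

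Next, let $D$ be nondecreasing on $J$, with $D(x^*)=0$ and $|D(x)|\geq c|x-x^*|$. Suppose $\E\{\hat D(x)-D(x)\}^2\leq\epsilon_1^2$ for every $x\in J$. The error $|\operatorname{root}(\hat D)-x^*|$ is at most the measure of the set on which $|\hat D-D|\geq|D|$. By Chebyshev's inequality,
\begin{equation}\label{eq.root}
\E|\operatorname{root}(\hat D)-x^*|\leq\int_{\mathbb{R}}\min\Big\{1,\frac{\epsilon_1^2}{c^2(x-x^*)^2}\Big\}dx=\frac{4\epsilon_1}{c}.
\end{equation}

The three steps of Section \ref{sec.estq} use independent samples, so we can apply \eqref{eq.Rhat} and \eqref{eq.root} to each step conditionally on the earlier ones. The first step gives $\E|\hat y_0-y_0|\leq C\epsilon$. In the second, $\tau_U'=\tau_U$ in $\cP_1$ and $\tau_V'=\tau_V$ in $\cP_2$, and the other coordinate has conditional risk at most $C(\epsilon+|\hat y_0-y_0|)$. The third has conditional risk at most $C(\epsilon+|\hat\tau_U'-\tau_U'|+|\hat\tau_V'-\tau_V'|)$. Taking expectations proves the bound for $\cP_1$ and $\cP_2$. In $\cP_3$ we have $\theta_Q=T(y_0)$, so $|\hat\theta_Q-\theta_Q|\leq\sup|\hat T-T|+C|\hat y_0-y_0|$, which has mean at most $C\epsilon$.
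\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The risk is $O(G^{-1/2})$ exactly when $n\min(n,\log G)\gtrsim G^{1/\nu}$. This condition and $n\log G\gtrsim G^{1/\nu}$ each force $n\geq\log G$ for large $G$, so they are equivalent. This proves (i).

If $nG\leq N$, then $\delta^2\geq G/(N\log N)$. The risk is therefore at least $c[G^{-1/2}+\{G/(N\log N)\}^{\nu/2}]$, which is at least $c(N\log N)^{-\nu/(2\nu+2)}$. This order is attained by $G=\lfloor(N\log N)^{\nu/(\nu+1)}\rfloor$ and $n=\lfloor N/G\rfloor$.
\end{proof}

\end{document}
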